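# Global Control of Jet Engine Stall and Surge by Static Pressure Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotating stall and surge keep an axial compressor from operating safely at its peak pressure rise. For the three-state Moore–Greitzer model with cubic characteristic and throttle flow as input, Maggiore and Passino stabilized the peak globally by nonlinear feedback of the full state, and regionally by pressure feedback. We prove that a static linear pressure feedback with gain $c$ stabilizes the peak globally if and only if $0\le c\le 1/6$, for all positive values of the stall and surge parameters. We also find the exact gain interval for a range of operating points to the right of the peak. If the shut-off pressure rise is positive and the throttle can open far enough, a static pressure feedback with positive, bounded throttle opening also stabilizes the peak globally. Finally, with unconstrained throttle flow and known surge parameter, a first-order linear compensator stabilizes any stalled equilibrium from every initial state with nonzero stall amplitude.

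## 1. Introduction and Problem Description

We study the suppression of rotating stall and surge in a compressor whose only sensor measures the plenum pressure. Stall is a loss of circumferential symmetry of the flow, and surge is an oscillation of the mean flow. Both set in near the point of highest pressure rise. The usual setting for control design is the three-state model (MG3) of Moore and Greitzer [3]. The work closest to ours falls into three groups.

1. *Global designs using flow measurements.* Theorem 1 of Maggiore and Passino [1] stabilizes the peak globally using all three states, under sufficient conditions that require large gains. Krstić, Fontaine, Kokotović and Paduano [4] use mass flow and pressure. Banaszuk, Hauksson and Mezić [5] treat the underlying PDE.
2. *Static pressure feedback.* Gu, Sparks and Banda [6] and Chen, Gu, Martin and Zhou [7] use local bifurcation analysis to remove the stall hysteresis.
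3. *Dynamic pressure feedback.* The designs in [1, 2] are regional, and that of Chaturvedi and Bhat [8] is semiglobal. The designs in [9, 10, 11] globally stabilize the two-state surge subsystem, and [9, 10] also examine its coupling with stall.

To our knowledge, no static pressure feedback has been proved to stabilize the peak of the full model globally. Theorem 1 below does so and determines all linear gains that work. Theorem 2 treats points to the right of the peak, and Theorem 3 treats a throttle with bounded opening. Theorem 4 is a global counterpart of the result of [8] on stalled equilibria.

The model is
$$
\dot\Phi=-\Psi+\Psi_C(\Phi)-3\Phi R,\qquad \beta^2\dot\Psi=\Phi-\Phi_T,\qquad \dot R=\sigma R(1-\Phi^2-R),
$$
with $\Psi_C(\Phi)=\Psi_{C_0}+1+\frac32\Phi-\frac12\Phi^3$. Here $\Phi$ is the mass flow, $\Psi$ the pressure rise, $R\ge0$ the squared stall amplitude, and $\Phi_T$ the throttle flow. The constants $\sigma,\beta>0$ are arbitrary.

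As in [1], the input is $u=\Phi_T-1$, except in Section 3. Put $\phi=\Phi-1$ and $\psi=\Psi-\Psi_{C_0}-2$, so that the peak is the origin. Then
$$
\dot R=-\sigma Rh,\qquad \dot\phi=-\psi+F(\phi)-3R(1+\phi),\qquad \beta^2\dot\psi=\phi-u, \tag{1}
$$
where $h=R+2\phi+\phi^2$ and $F(\phi)=-\frac32\phi^2-\frac12\phi^3$. Only $\psi$ is measured.

At an equilibrium $u=\phi$. The *axisymmetric* equilibria have $R=0$ and $\psi=F(\phi)$. The *stalled* equilibria have
$$
R=-2\phi-\phi^2,\qquad \psi=S(\phi):=6\phi+\tfrac{15}2\phi^2+\tfrac52\phi^3,\qquad -2<\phi<0 .
$$
The state space is $\mathcal A=\{(R,\phi,\psi):R\ge0\}$. Its subsets $\{R=0\}$ and $\{R>0\}$ are invariant under every input. An equilibrium is *globally asymptotically stable* (GAS) if it is Lyapunov stable relative to $\mathcal A$ and attracts every solution starting in $\mathcal A$.

## 2. Static Output Feedback Design

The controller of [1, Theorem 1] is
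$$
\bar u=(1-\beta^2k_1k_2)\phi+\beta^2k_2\psi+3\beta^2k_1R\phi, \tag{2}
$$
with $k_1$ and $k_2$ large. The next theorem reaches the same conclusion without measuring $\phi$ or $R$.

**Theorem 1.** *Consider (1) with any $\sigma,\beta>0$.*

*(a) Under $u=c\psi$, the origin is GAS if and only if $0\le c\le 1/6$.*

*(b) More generally, the origin is GAS under $u=\kappa(\psi)$ whenever $\kappa$ is locally Lipschitz and, for some $c\in[0,1/6]$,*
$$
\psi\kappa(\psi)\ge0,\qquad \kappa(\psi)\ge\min\{c\psi,3\}\qquad\text{for all }\psi . \tag{3}
$$

We use one function to exclude stall and a second to exclude surge, following the method of semidefinite Lyapunov functions [14]. Call a solution in $\mathcal A$ *complete* if it is defined and bounded on all of $\mathbb R$.

**Lemma 1.** *Let $u=\kappa(\psi)$, where $\kappa$ is either locally Lipschitz, or continuous and nondecreasing. Let $X^e=(0,\phi^e,\psi^e)$ be a closed-loop equilibrium, and suppose that $(\psi-\psi^e)(\kappa(\psi)-\phi^e)\ge0$ for all $\psi$.*

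*(i) Solutions in $\mathcal A$ exist, are unique and are bounded for $t\ge0$. All complete solutions lie in a compact set that depends on $\kappa$ only through its values on $|\psi-\psi^e|\le1$.*

*(ii) If $X^e$ is the only complete solution, then it is GAS.*

*Proof.* The vector field is continuous and locally one-sided Lipschitz. This gives forward uniqueness and continuous dependence. Since $\dot R\le\sigma R(1-R)$, we have $R(t)\le\max\{R(0),1\}$, and $R\le1$ on complete solutions.

Put $x=\phi-\phi^e$ and $y=\psi-\psi^e$. For bounded $R$ we have $\dot x=-y-\frac12x^3+O(1+x^2)$. Choose a $C^1$ function $\theta$ with $\theta(y)=\operatorname{sgn}y$ for $|y|\ge1$. The proper function $B=\frac12x^2+\frac12\beta^2y^2+x\theta(y)$ satisfies
$$
\dot B=x\dot x+xy-y(u-\phi^e)+\dot x\,\theta(y)+\beta^{-2}x\theta'(y)(\phi-u)\le-\tfrac12x^4-|y|+C(1+|x|^3).
$$
The constant $C$ involves $\kappa$ only on $|y|\le1$. Hence $\dot B\le-1$ whenever $B$ exceeds some $B_0$. Thus $B(t)\le\max\{B(0),B_0\}$, and $B\le B_0$ on complete solutions. This proves (i).

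Every $\omega$-limit point of a bounded solution lies on a complete solution, so under the hypothesis of (ii) all solutions converge to $X^e$. Suppose $X^e$ is unstable. Then there are $\eta>0$ and solutions $X_n$, with $X_n(0)\to X^e$, that first reach distance $\eta$ from $X^e$ at times $t_n$. Continuous dependence forces $t_n\to\infty$. A subsequence of $X_n(t_n+\cdot)$ converges to a bounded solution on $(-\infty,0]$ that ends at distance $\eta$ from $X^e$. By (i) it extends to a second complete solution, a contradiction. ∎

We shall also use LaSalle's invariance principle [15] in reverse time. If $V\ge0$ is $C^1$ and $\dot V\le0$, the $\alpha$-limit set of a complete solution is an invariant subset of $\{\dot V=0\}$. If $V$ vanishes on that limit set, monotonicity gives $V\equiv0$ along the solution.

*Proof of Theorem 1.* We first prove (b), which contains the sufficiency in (a). Define
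$$
U=Re^{\sigma P},\qquad P=2\beta^2\psi-2c\phi+\frac{2c}{\sigma}R+\frac c3(\phi^2+\beta^2\psi^2).
$$
For any input $u$, the four terms of $P$ have the respective derivatives
$$
\begin{aligned}
&2\phi-2u,\\
&2c\psi+3c\phi^2+c\phi^3+6cR+6cR\phi,\\
&-2cR^2-4cR\phi-2cR\phi^2,\\
&-c\phi^3-\tfrac c3\phi^4-2cR\phi-2cR\phi^2-\tfrac{2c}3\psi u .
\end{aligned}
$$
In $\dot U=\sigma U(\dot P-h)$, the terms in $\phi$, $\phi^3$ and $R\phi$ cancel. What remains is
$$
\dot U=-\sigma U\Big\{(1-6c)R+2cR^2+4cR\phi^2+(1-3c)\phi^2+\tfrac c3\phi^4+\tfrac23\big[3(u-c\psi)+c\psi u\big]\Big\}. \tag{4}
$$
The square bracket is nonnegative under (3). If $c\psi\le3$, both of its terms are nonnegative. If $c\psi>3$, then $u\ge3$ and the bracket equals $3u+c\psi(u-3)$.

Since $0\le c\le1/6$, it follows that $\dot U<0$ wherever $R>0$. So $\dot U$ vanishes only where $U$ does, and every complete solution lies in the plane $R=0$.

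Next consider
$$
H=\tfrac12\phi^2e^{3\beta^2\psi}+\beta^2\int_0^\psi se^{3\beta^2s}\,ds,
$$
which is positive definite in $(\phi,\psi)$. Along (1),
$$
\dot H=-e^{3\beta^2\psi}\Big\{\tfrac12\phi^4+u\big(\psi+\tfrac32\phi^2\big)+3R\phi(1+\phi)\Big\}. \tag{5}
$$
Let $R=0$. If $u\ge0$, the expression in braces is at least $\frac12\phi^4$. If $u<0$, then (3) gives $c\psi\le u<0$, hence $u\psi\ge6u^2$. The expression is then at least $\frac14\phi^4+(\frac12\phi^2+\frac32u)^2$.

Thus $\dot H\le0$ on the plane, with equality only if $\phi=0$. An invariant subset of $\{R=\phi=0\}$ has $\psi=-\dot\phi=0$. Therefore $H\equiv0$ on every complete solution, so the origin is the only one. Lemma 1 proves (b).

For the necessity in (a), let $c\notin[0,1/6]$, so that $1/c<6$. The function
$$
S(\phi)/\phi=\tfrac38+\tfrac52(\phi+\tfrac32)^2
$$
takes every value in $[\frac38,6)$ on $[-\frac32,0)$. The function
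$$
F(\phi)/\phi=\tfrac98-\tfrac12(\phi+\tfrac32)^2
$$
takes every value in $(-\infty,\frac98]$ on $(-\infty,-\frac32]$. So the line $\phi=c\psi$ contains a second equilibrium, and the origin is not GAS. ∎

**Remark 1.** The number $1/6=1/S'(0)$ is the slope at which the stall bifurcation changes direction, which is the local mechanism used in [4, 6, 7]. Identity (4) shows that it is also the global threshold. The function $H$ is the classical first integral of a quadratic Liénard system (compare [12]). On $R=0$, linear feedback gives a FitzHugh–Nagumo system, for which the absence of cycles has been studied in [13]. We claim no novelty for the planar steps.

**Remark 2.** Part (b) allows $c\psi$ to be clipped to any interval $[u_-,u_+]$ with $u_-\le0$ and $u_+\ge3$. The admissible gain $c=0$ holds the throttle flow constant. In terms of the throttle opening this is still a pressure feedback, as Section 3 explains.

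Theorem 1 also gives exact conditions for the linear partial state feedback of [4], in the form quoted in [1].

**Corollary 1.** *Under $u=d_1\psi-d_2\phi$, the origin of (1) is GAS if and only if $d_2>-1$ and $0\le6d_1\le1+d_2$.*

*Proof.* For $d_2>-1$, apply Theorem 1 with $c=d_1/(1+d_2)$ and with $\beta^2/(1+d_2)$ in place of $\beta^2$. For $d_2=-1$, the point $(0,-3,0)$ is an equilibrium. For $d_2<-1$, the origin is a saddle in the plane $R=0$. ∎

We now move the operating point to the right of the peak.

**Theorem 2.** *Let $\sigma,\beta>0$, $0<\phi^e\le\frac12$ and $\psi^e=F(\phi^e)$. Define $c^*$ by*
$$
\frac1{c^*}=\max_{-2\le\phi\le0}q(\phi),\qquad q(\phi)=\frac{\psi^e-S(\phi)}{\phi^e-\phi}.
$$
*Under $u=\phi^e+c(\psi-\psi^e)$, the equilibrium $(0,\phi^e,\psi^e)$ of (1) is GAS if and only if $0\le c<c^*$.*

*Proof.* We have $q(-0.4)=(\psi^e+1.36)/(\phi^e+0.4)$. This exceeds $1$ for $\phi^e\le\frac12$ and exceeds $2$ for $\phi^e\le\frac15$. Hence $0<c^*<1$, and $c^*<\frac12$ if $\phi^e\le\frac15$.

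Put $a=3\phi^e+\frac32(\phi^e)^2$ and $b=\frac32(1+\phi^e)$. Then $b^2-2a=3-\frac34(1+\phi^e)^2$ lies in $(0,\frac94)$, and it is less than $2$ if $\phi^e\ge\frac15$. In all cases,
$$
0<c^*(b^2-2a)<2. \tag{6}
$$
On $R=0$, the deviations $x=\phi-\phi^e$ and $y=\psi-\psi^e$ obey
$$
\dot x=-y-ax-bx^2-\tfrac12x^3,\qquad \beta^2\dot y=x-cy. \tag{7}
$$

*Necessity.* If $c<0$, the polynomial $\frac12x^2+bx+a+1/c$ has positive discriminant. It therefore has a nonzero root, which gives a second equilibrium of (7). If $c\ge c^*$, then $q(\phi)=1/c$ for some $\phi\in[-2,0]$, because $q(0)<0$. The point $(-2\phi-\phi^2,\phi,S(\phi))$ is then a second equilibrium.

*Exclusion of surge.* Let $0\le c<c^*$. Put $\mu=b/(1+ac)$ and
$$
H_\mu=\tfrac12x^2e^{2\mu\beta^2y}+\beta^2\int_0^yse^{2\mu\beta^2s}\,ds .
$$
Along (7), using $b-\mu=ac\mu$,
$$
\begin{aligned}
-e^{-2\mu\beta^2y}\dot H_\mu&=ax^2+(b-\mu)x^3+\tfrac12x^4+c\mu x^2y+cy^2\\
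&=a\big(x+\tfrac{c\mu}2x^2\big)^2+c\big(y+\tfrac\mu2x^2\big)^2+\frac{2-c(b^2-2a)}{4(1+ac)}\,x^4 .
\end{aligned}
$$
The last coefficient is positive by (6). As before, the target is the only complete solution in $R=0$. By Lemma 1, it remains to rule out complete solutions in $R>0$.

*Exclusion of stall for $c\le1/6$.* Write $u=c\psi+\delta$, where $\delta=\phi^e-c\psi^e\in(0,1)$. The square bracket in (4) is $(c\psi)^2+\delta c\psi+3\delta>0$, so the argument of Theorem 1 applies.

*Exclusion of stall for $1/6<c<c^*$.* Define $m>0$ by $m^2=\frac15+\frac2{15c}$, so that $\frac13<m^2<1$. Put $\phi_*=m-1$ and $R_*=1-m^2<\frac23$. Then $1/c=6m^2-\frac32R_*$.

Now let $x=\phi-\phi_*$, $y=\psi-S(\phi_*)$ and $r=R-R_*$. The closed loop becomes
$$
\begin{aligned}
\dot R&=-\sigma R(r+2mx+x^2),\\
\dot x&=-y-\tfrac32R_*x-\tfrac32mx^2-\tfrac12x^3-3mr-3rx,\\
\beta^2\dot y&=x-cy-\delta,
\end{aligned} \tag{8}
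$$
where
$$
\delta=\phi^e-\phi_*+c\big(S(\phi_*)-\psi^e\big)=(\phi^e-\phi_*)\big(1-cq(\phi_*)\big)>0 .
$$
Since $\phi^e-\phi_*<1$, $S(\phi_*)<0$ and $\psi^e\ge-\frac7{16}$, we also have $\delta<2<12m$. On $R>0$ set
$$
L=\frac{(4m^2-1)\ln R+R}{\sigma}+m\Big(\frac{\beta^2y}{c}-x\Big)+\frac{x^2+\beta^2y^2}{6}.
$$
The first term has derivative $-(3m^2+r)(r+2mx+x^2)$. Adding the other two derivatives from (8) gives
$$
\dot L=-\big(r^2+\tfrac34rx^2+\tfrac16x^4\big)-\big(\tfrac32-\tfrac94R_*+\tfrac54R\big)x^2-\frac{(cy)^2+\delta cy+3m\delta}{3c}.
$$
The first parenthesis is nonnegative because $\frac9{16}<\frac23$. The second is positive because $R_*<\frac23$. The last numerator is positive because $0<\delta<12m$.

Thus $\exp\big(\sigma L/(4m^2-1)\big)$ has negative derivative on $R>0$. It equals $R$ times a smooth positive function, so it can replace $U$ in the argument of Theorem 1. ∎

## 3. Control Design with a Bounded Throttle Opening

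The physical actuator is the opening $\gamma\ge0$, and $\Psi=(1+\Phi_T)^2/\gamma$. It can assign the throttle flow only while $\Psi>0$. A global statement about this actuator therefore needs a separate argument. We extend the throttle law to negative pressure in the usual odd way:
$$
\Phi_T=\operatorname{sgn}(\Psi)\sqrt{\gamma|\Psi|}-1 . \tag{9}
$$

We shall use the fact that the flow equations at frozen pressure form a gradient system, a structure they inherit from the PDE model treated in [5]. Let
$$
W=\tfrac12\phi^3+\tfrac18\phi^4+\tfrac32R(2\phi+\phi^2)+\tfrac34R^2 .
$$
Then $\partial W/\partial R=\frac32h$ and $\dot\phi=-\psi-\partial W/\partial\phi$, so
$$
\dot W=-\tfrac32\sigma Rh^2-\dot\phi^2-\psi\dot\phi . \tag{10}
$$

**Theorem 3.** *Let $\sigma,\beta,\Psi_{C_0}>0$. There is $\varepsilon^*>0$, depending on these constants, such that for $0<\varepsilon\le\varepsilon^*$ the feedback*
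$$
\gamma=\frac4{\max\{\Psi,\varepsilon\}}\in(0,4/\varepsilon]
$$
*makes the origin of (1), (9) GAS.*

*Proof.* Write $\Psi=\psi-\psi_f$, where $\psi_f=-2-\Psi_{C_0}<-2$. The input is $u=0$ for $\Psi\ge\varepsilon$, and $u=2\operatorname{sgn}(\Psi)\sqrt{|\Psi|/\varepsilon}-2$ otherwise. This function of $\psi$ is continuous, nondecreasing and nonpositive. For $\varepsilon\le1$ it vanishes on $\psi\ge-1$. Lemma 1 therefore applies, with a compact set independent of $\varepsilon$.

Suppose the theorem is false. Then there are $\varepsilon_n\to0$ and corresponding nonzero complete solutions $X_n$. The proof of Theorem 1 shows that no such solution exists for $u\equiv0$. After a time shift we may therefore assume $\Psi_n(0)<\varepsilon_n$.

Let $M$ bound all the $|\phi_n|$. If $u_n(t_0)<-M$, then $\dot\psi_n$ has a positive lower bound whenever $\psi_n\le\psi_n(t_0)$. This would make $\psi_n$ unbounded in reverse time. Hence $-M\le u_n\le0$. It follows that the $\dot X_n$ are uniformly bounded and that $\Psi_n\ge-\varepsilon_nM^2/4$.

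By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded function $X=(R,\phi,\psi)$ with these properties:

- $\Psi\ge0$ everywhere, and $\Psi(0)=0$.
- The first two equations of (1) hold everywhere, and the third holds with $u=0$ wherever $\Psi>0$.
- $\beta^2\big(\Psi(t)-\Psi(s)\big)\ge\int_s^t\phi$ for $s<t$.

The first and third properties imply that $\phi(t)\le0$ whenever $\Psi(t)=0$.

Assume first that $\Psi>0$ on some maximal interval $(t_1,t_2)$ with $t_2\le0$. If $t_1=-\infty$, continuing $X$ beyond $t_2$ with $u=0$ gives a nonzero complete solution for $u\equiv0$, which is impossible. So $t_1$ is finite and $\psi=\psi_f$ at both endpoints. We have $\phi(t_1)\le0$, and $\Psi$ becomes positive just after $t_1$, so $\phi(t_1)=0$.

Take $c=0$ in the definition of $U$, so that $U=Re^{2\sigma\beta^2\psi}$, and put
$$
N=3\beta^2\int_{\psi_f}^{\psi}e^{(3-2\sigma)\beta^2s}\,ds\ge0 .
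$$
On $(t_1,t_2)$ we have $U\dot N=3R\phi e^{3\beta^2\psi}$. Hence (4) and (5) give
$$
\frac d{dt}(H+NU)=-e^{3\beta^2\psi}\big(\tfrac12\phi^4+3R\phi^2\big)+N\dot U\le-\tfrac12\phi^4e^{3\beta^2\psi}.
$$
Since $\phi\not\equiv0$ there, the increment of $H+NU$ over $[t_1,t_2]$ is negative. But the endpoint values show that it equals $\frac12\phi(t_2)^2e^{3\beta^2\psi_f}\ge0$, a contradiction.

Therefore $\psi\equiv\psi_f$ and $\phi\le0$ on $(-\infty,0]$. By (10), $W+\psi_f\phi$ has derivative $-\frac32\sigma Rh^2-\dot\phi^2$ there. The $\alpha$-limit set of $(R,\phi)$ thus contains a point with $Rh=0$, $\dot\phi=0$ and $\phi\le0$. So either $\psi_f=F(\phi)$ with $\phi\le0$, or $\psi_f=S(\phi)$ with $-2<\phi<0$. On these ranges,
$$
F(\phi)+2=\tfrac12(\phi+2)^2(1-\phi)\ge0,\qquad S(\phi)+2=\tfrac12(\phi+2)(5\phi^2+5\phi+2)\ge0 .
$$
Both cases contradict $\psi_f<-2$. ∎

**Remark 3.** The hypothesis $\Psi_{C_0}>0$ cannot be dropped. If $\Psi_{C_0}=0$, then $(R,\Phi,\Psi)=(0,-1,0)$ is an equilibrium for every opening. The proof gives no numerical value for $\varepsilon^*$.

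## 4. Dynamic Output Feedback Design

We return to the unconstrained input $u$ and let the target be any equilibrium $(R^e,\phi^e,\psi^e)$. An axisymmetric equilibrium with $-2<\phi^e<0$ cannot be stabilized by any controller, because $h<0$ near it and so $R$ grows. The next theorem covers all other equilibria.

As in [8], we combine a partial state feedback with a high-gain estimate of the flow. Here the estimator is linear and has a single state $z$:
$$
\hat\phi=z+\lambda\beta^2\psi,\qquad u=\hat\phi+\lambda\beta^2\big[\psi-\psi^e-k(\hat\phi-\phi^e)\big],\qquad \dot z=\lambda(u-\hat\phi). \tag{11}
$$
A Lyapunov function of Lur'e–Popov type [15], built on (10), yields gains that do not depend on the initial state.

**Theorem 4.** *Let $\sigma,\beta>0$, $k\ge6$, $\lambda>4k$ and $2k\lambda\beta^2\ge1$. Consider the equilibrium $(R^e,\phi^e,\psi^e,z^e)$ of (1), (11), where $z^e=\phi^e-\lambda\beta^2\psi^e$.*

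*(a) If the target is axisymmetric and $\phi^e\notin(-2,0)$, this equilibrium is GAS on $\mathcal A\times\mathbb R$.*

*(b) If the target is stalled, this equilibrium is asymptotically stable, and its domain of attraction is exactly $\{R>0\}$.*

*Proof.* Put
$$
\tilde\phi=\phi-\hat\phi,\qquad \tilde\psi=\psi-\psi^e-k(\hat\phi-\phi^e),\qquad \ell(\phi)=\psi^e+k(\phi-\phi^e).
$$
Then $(R,\phi,\tilde\phi,\tilde\psi)$ are global coordinates, and
$$
\psi=\ell(\phi)+\tilde\psi-k\tilde\phi,\qquad \dot{\tilde\phi}=\dot\phi-\lambda\tilde\phi,\qquad \dot{\tilde\psi}=-\lambda\tilde\psi+\lambda n\tilde\phi,
$$
where $n=1/(\lambda\beta^2)-k$ satisfies $|n|\le k$. Consider
$$
V=W+\int_{\phi^e}^{\phi}\ell(s)\,ds+\frac k2\tilde\phi^2+\frac2\lambda\tilde\psi^2 .
$$
It is proper and bounded below on $R\ge0$, because $R(2\phi+\phi^2)\ge-R$. By (10),
$$
\dot V=-\tfrac32\sigma Rh^2-\dot\phi^2+2k\tilde\phi\dot\phi-\tilde\psi\dot\phi-k\lambda\tilde\phi^2-4\tilde\psi^2+4n\tilde\phi\tilde\psi .
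$$
Young's inequality gives
$$
2k\tilde\phi\dot\phi\le\tfrac12\dot\phi^2+2k^2\tilde\phi^2,\qquad -\tilde\psi\dot\phi\le\tfrac14\dot\phi^2+\tilde\psi^2,\qquad 4n\tilde\phi\tilde\psi\le2k^2\tilde\phi^2+2\tilde\psi^2 .
$$
Therefore
$$
\dot V\le-\tfrac32\sigma Rh^2-\tfrac14\dot\phi^2-k(\lambda-4k)\tilde\phi^2-\tilde\psi^2 .
$$
All solutions are thus bounded, and $\dot V$ vanishes only at equilibria.

The equilibria correspond to the zeros of $\ell-F$ on $\mathbb R$ and of $\ell-S$ on $(-2,0)$. Both functions are strictly increasing there, since $F'\le\frac32$ and $S'=6+\frac{15}2\phi(\phi+2)<6$. They agree at $-2$ and at $0$.

In case (a), it follows that the target is the only equilibrium. In case (b), there is exactly one more, which is axisymmetric with $-2<\phi<0$. At that point $h<0$, so no solution with $R>0$ converges to it. It also cannot minimize $V$, because $\partial V/\partial R=\frac32h<0$.

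Every minimizer of $V$ on $R\ge0$ has $\dot V=0$ and is an equilibrium. Hence the target is the unique minimizer, and it is stable. By the invariance principle and the connectedness of limit sets, every solution converges to a single equilibrium. Together with the invariance of $\{R=0\}$, this proves both claims. ∎

## 5. Numerical Examples

We take $\sigma=7$ and $\beta^2=\frac12$, as in [1]. All figures below come from direct calculation.

The gains used in [1] are $k_1=25$ and $k_2=1.1\cdot10^5$. With them, (2) reads
$$
\bar u\approx-1.375\cdot10^6\,\phi+5.5\cdot10^4\,\psi+37.5\,R\phi .
$$
By Theorem 1, the feedback $u=c\psi$ with $c=1/25$ has the same domain of attraction. For both controllers, the center manifold at the origin satisfies $\psi=-3R+O(R^2)$ and $\phi=-3cR+O(R^2)$. On it,
$$
\dot R=-\sigma(1-6c)R^2+O(R^3),
$$
so the final decay of stall is the same to leading order. The cost of the static pressure feedback is lighter damping of surge, whose linearized modes solve $s^2+2cs+2=0$. Moving the operating point to $\phi^e=0.1$ raises the gain limit from $1/6$ to $c^*\approx0.33$, by Theorem 2.

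Finally, the controller state in Theorem 4 cannot in general be removed. Take the stalled equilibrium with $R^e=\frac12$ and $1+\phi^e=1/\sqrt2$. Under any $C^1$ static pressure feedback that preserves it, with slope $c$ there, the characteristic polynomial of the linearization is
$$
s^3+\big(\tfrac{17}4+2c\big)s^2+\big(\tfrac{17}2c-\tfrac{47}8\big)s+7-\tfrac{63}4c .
$$
Stability requires nonnegative coefficients, hence both $c\ge\frac{47}{68}$ and $c\le\frac49$, which is impossible. Controller (11) with $k=6$ and $\lambda=25$ stabilizes this equilibrium from every state with $R>0$.
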